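# Globally Convergent Inexact Generalized Newton Methods with Decreasing Gradient Norms under a Convex Nonsingular Enclosure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pu proved global and superlinear convergence of an inexact generalized Newton method with decreasing gradient norms, for uniformly convex functions whose Lipschitz gradient $g$ satisfies a semismoothness condition. We change the safeguard of the method and replace uniform convexity by the assumption that $g(x)\in\mathcal V(x-x_*)$ for all $x\in R^n$, where $\mathcal V$ is any compact convex set of nonsingular matrices.

If $\mathcal V$ is known and has condition number $\kappa$, then $O(n^2\log(n\kappa/\varepsilon))$ evaluations reduce $\|g\|$ by the factor $\varepsilon$. If the rows of $\mathcal V$ vary independently, $O(n\log(n\kappa/\varepsilon))$ evaluations suffice. If $\mathcal V$ is unknown, the first bound holds up to an additive term independent of $\varepsilon$. Convergence is superlinear when the forcing terms tend to zero and the usual semismoothness and nonsingularity conditions hold at $x_*$.

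The results also cover equations that are not gradient systems. In that setting, for large $n$ and small $\varepsilon$, the two bounds are optimal among deterministic methods up to factors $\log^2 n$ and $\log n$. Only evaluations are counted: the safeguard uses an auxiliary problem that we do not know how to solve in polynomial time.

*Key words:* Nonsmooth equations, Inexact generalized Newton method, Global convergence, Superlinear rate, Evaluation complexity, Centerpoint.

## 1. Introduction

Let $g:R^n\to R^n$ be locally Lipschitz, for instance the gradient of a function $f$, and let $\partial g$ be Clarke's generalized Jacobian [2]. To solve $g(x)=0$, an inexact generalized Newton method chooses $V_k\in\partial g(x_k)$ and a step $s_k$ with

$$\|g_k+V_ks_k\|\le\eta_k\|g_k\|,\qquad g_k=g(x_k).\tag{1}$$

Near a solution $x_*$ such steps converge superlinearly if $\eta_k\to0$, all matrices in $\partial g(x_*)$ are nonsingular, and the following condition holds (see [3], [4]).

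**Assumption A1.** As $x\to x_*$, uniformly in $V\in\partial g(x)$,

$$g(x)-g(x_*)-V(x-x_*)=o(\|x-x_*\|).$$

A1 holds with degree $\rho>1$ if the remainder is $O(\|x-x_*\|^\rho)$.

Far from a solution a safeguard is needed. For smooth equations, Eisenstat and Walker [5] enforce a decrease of $\|g\|$. Nonsmooth versions use iteration functions or path searches [4], [6], [7]. Pu [1] avoids these devices by bending the step towards $-g_k$. His main results, Theorems 2.3 and 2.4 of [1], give global and superlinear convergence when $f$ is uniformly convex, $g$ is Lipschitz and A1 holds. They give no global rate.

Other safeguards treat monotone equations and variational inequalities [8], [9], contractions [10], and minimization under a Polyak–Łojasiewicz inequality [11], [12]. The global linear rates in this line of work do not depend on $n$, but the number of steps they guarantee grows like a power of the condition number.

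A logarithmic dependence on the condition number is known for some special classes.

- For uniformly convex functions, the center of gravity method needs $O(n\log(\kappa/\varepsilon))$ evaluations (see [13]). Rusciano [14] uses centerpoints for geodesically convex functions.
- Chen, Li and Yannakakis [15] find fixed points of $\ell_\infty$ contractions with polynomially many evaluations, by halving a set of candidates at a balanced point.
- Haslebacher, Lill, Schnider and Weber [16] treat $\ell_p$ contractions with a number of evaluations of order $n^2$ times a logarithm. They use a centerpoint theorem derived from Brouwer's theorem.

In this paper we show that convexity of a set of matrices is enough for such bounds. Call a nonempty compact convex set $\mathcal V$ of nonsingular $n\times n$ matrices an *enclosure*, and put

$$L=\max_{V\in\mathcal V}\|V\|,\qquad \mu=\min_{V\in\mathcal V}\|V^{-1}\|^{-1},\qquad \kappa=L/\mu .$$

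**Assumption A2.** There are a point $x_*$ and an enclosure $\mathcal V$ such that

$$g(x)\in\mathcal V(x-x_*)=\{V(x-x_*):V\in\mathcal V\}\qquad\text{for all }x\in R^n.$$

Under A2 we have

$$\mu\|x-x_*\|\le\|g(x)\|\le L\|x-x_*\|,\tag{2}$$

so $x_*$ is the only solution. A2 holds whenever all generalized Jacobians lie in one enclosure, and the setting of [1] is the case $\mathcal V=\{V=V^T:\mu I\preceq V\preceq LI\}$. A2 also allows saddle points, singular Jacobians, and local minima of $\|g\|$ that are not solutions.

We keep the step (1) and the decrease of $\|g_k\|$, and introduce a new safeguard. Under A2 we prove the following.

1. For known $\mathcal V$, the method converges globally, without A1, and needs $O(n^2\log(n\kappa/\varepsilon))$ evaluations. If the rows of $\mathcal V$ vary independently in blocks of size at most $b$, the factor $n^2$ becomes $bn$ (Theorem 2.1).
2. The enclosure need not be known. One version of the method works for every map satisfying A2, at an additional cost that depends on $\mathcal V$ but not on $\varepsilon$. For unknown interval enclosures the cost remains polynomial in $n$ and logarithmic in the bounds on $\|V\|$ and $\|V^{-1}\|$ (Corollary 4.1).
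3. Under the local conditions stated after (1), the convergence is superlinear (Theorem 2.2).
4. For equations, large $n$ and small $\varepsilon$, no deterministic method improves the bounds for $b=1$ and $b=n$ by more than factors of order $\log n$ and $\log^2n$ (Theorem 3.1).

To our knowledge, no bound polynomial in $n$ and $\log\kappa$ was known for general enclosures.

The safeguard intersects sets of possible Newton points, as interval Newton methods do [17], and evaluates $g$ at a centerpoint, as in [13]–[16]. The averaged vector field in the proof of Lemma 2.1 is modelled on the one in [16]. What is new in that lemma is that it applies to arbitrary enclosures, to row blocks, and to mixtures of different enclosures. For this we use the Borsuk–Ulam theorem.

The gain has a price. The safeguard of [1] is cheap, whereas we give no bound on the arithmetic needed to find a centerpoint. For convex functions we do not improve on the center of gravity method. The advance lies in the class of problems covered.

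Section 2 gives the algorithm and its convergence theorems. Section 3 discusses A2 and proves the lower bounds. Section 4 gives applications. Unmarked norms are Euclidean or spectral, and $B(x,r)$ is a closed ball.

## 2. Inexact Generalized Newton Algorithm with a Centerpoint Search

Fix a partition of the row indices $\{1,\dots,n\}$ into blocks of size at most $b$. An enclosure *splits* if it is the Cartesian product of its projections onto these blocks of rows. Every enclosure splits for the trivial partition, with $b=n$. An interval matrix $\{V:\underline V_{ij}\le V_{ij}\le\overline V_{ij}\}$ splits with $b=1$.

The algorithm is given a finite or countable list of enclosures $\mathcal V_m$, $m\in\mathcal M$, all of which split for this partition. It is also given weights $\pi_m>0$ with $\sum\pi_m\le1$. It is not told which member of the list satisfies A2. The constants of $\mathcal V_m$ are denoted by $\mu_m,L_m,\kappa_m$.

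Let $\Omega=\mathcal M\times R^n$. A pair $(m,z)\in\Omega$ stands for the guess that A2 holds with $\mathcal V_m$ and with $x_*$ close to $z$. Define

$$K_m(d)=\mathcal V_md+\frac{\mu_m\|d\|}{2\sqrt n}\,[-1,1]^n,\qquad 
\mathcal N(y,u)=\{(m,z)\in\Omega:\ u\in K_m(y-z)\}.\tag{3}$$

Thus $(m,z)\in\mathcal N(y,g(y))$ means that $z-y$ is an inexact Newton step at $y$ for some matrix in $\mathcal V_m$. A point $y\in R^n$ is a *center* of a finite measure $\nu$ on $\Omega$ if

$$\nu(\mathcal N(y,u))\le\frac{b+1}{b+2}\,\nu(\Omega)\qquad\text{for every }u\in R^n.\tag{4}$$

Finding a center requires no evaluation of $g$.

**Algorithm 2.1.** *Choose $x_0$ with $g_0\ne0$, $\theta\in(0,1)$ and forcing terms $\eta_k\in[0,1)$. Let $\nu$ spread the mass $\pi_m$ uniformly over $\{m\}\times B(x_0,2\|g_0\|/\mu_m)$, for each $m$. For $k=0,1,\dots$, while $g_k\neq0$:*

1. *(Newton step.) Choose $V_k\in\partial g(x_k)$. If $V_k$ is singular, go to 2. Otherwise find $s_k$ satisfying (1) and put $y=x_k+s_k$. Go to 3 if*
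$$\|g(y)\|\le\theta\|g_k\|.\tag{5}$$
2. *(Search steps.) Choose a center $y$ of $\nu$, evaluate $g(y)$, and replace $\nu$ by its restriction to $\mathcal N(y,g(y))$. Repeat until (5) holds.*
3. *Put $x_{k+1}=y$, and keep the current $\nu$ for the next iteration.*

Each Newton or search step costs at most one evaluation of $g$. A Newton step also uses one element of $\partial g$. We first show that centers exist.

**Lemma 2.1.** *Let $\nu$ be a finite Borel measure on $\Omega$ that is absolutely continuous on each $\{m\}\times R^n$. Then $\nu$ has a center.*

*Proof.* The case $\nu=0$ is trivial, so let $\nu(\Omega)=1$.

*Step 1: separating vectors.* The set $K_m(d)$ is compact and convex, and it depends continuously on $d$ in the Hausdorff metric. We have $K_m(td)=tK_m(d)$ for every real $t$, and

$$\tfrac12\mu_m\|d\|\le\|u\|\le2L_m\|d\|\qquad\text{for }u\in K_m(d).\tag{6}$$

Let $w=w_m(d)$ be the point of $K_m(d)$ nearest to the origin. It is a continuous odd function of $d$, and it is nonzero for $d\ne0$.

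Write $u^i$ for the $i$th block of a vector $u$. Since $\mathcal V_m$ splits, $K_m(d)$ is a product of convex sets, one for each block. Hence $w^i$ is the point of the $i$th factor nearest to the origin, and

$$\langle w^i,u^i\rangle\ge\|w^i\|^2\qquad\text{for all }u\in K_m(d)\text{ and all }i.$$

For $d\neq0$ put $a_i=\|w^i\|^2/\|w\|^2$. These numbers sum to one, so for every $u\in R^n$,

$$\mathbf 1\{u\in K_m(d)\}\le\sum_i a_i\,\mathbf 1\{\langle w^i,u^i\rangle>0\}.\tag{7}$$

*Step 2: an odd map on a sphere.* Let $S^n$ be the unit sphere of $R^n\times R$. For $\xi=(x,t)\in S^n$ and $(m,z)\in\Omega$, evaluate $w$ and $a_i$ at $d=x-tz$. For fixed $\xi$, we have $d\ne0$ for $\nu$-almost all $(m,z)$. For a vector $v$ in the space of block $i$, put

$$A_i(\xi)=\int a_i\,d\nu,\qquad \phi_i(\xi,v)=\int a_i\,\mathbf 1\{\langle w^i,v\rangle>0\}\,d\nu .$$

Let $S_i$ be the unit sphere of that space, with its uniform probability measure $dv$. For a block of size one, $S_i=\{-1,1\}$. Define $\Phi:S^n\to R^n$ by

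$$\Phi^i(\xi)=\int_{S_i}v\,\max\Big\{0,\ \phi_i(\xi,v)-\frac b{b+1}A_i(\xi)\Big\}\,dv .$$

Since $A_i(-\xi)=A_i(\xi)$ and $\phi_i(-\xi,v)=\phi_i(\xi,-v)$, the map $\Phi$ is odd.

To prove continuity, let $\xi_j\to\xi$. Dominated convergence gives $A_i(\xi_j)\to A_i(\xi)$. The integrand of $\phi_i(\xi_j,v)$ converges to that of $\phi_i(\xi,v)$ at each $(m,z)$ for which, at $\xi$, we have $d\ne0$ and either $w^i=0$ or $\langle w^i,v\rangle\ne0$. By Fubini's theorem the remaining pairs form a $\nu$-null set for almost every $v\in S_i$. Two more applications of dominated convergence give $\Phi(\xi_j)\to\Phi(\xi)$.

The Borsuk–Ulam theorem states that every continuous odd map $S^n\to R^n$ has a zero [18]. Fix $\xi=(x,t)$ with $\Phi(\xi)=0$.

*Step 3: the zero is balanced.* We claim that each set

$$H_i=\Big\{v\in S_i:\ \phi_i(\xi,v)>\frac b{b+1}A_i(\xi)\Big\}$$

is empty. Suppose $H_i\neq\emptyset$. By Fatou's lemma $H_i$ is open in $S_i$.

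The measure $a_i\,d\nu$ has total mass $A_i(\xi)$. For $v\in H_i$, it gives mass less than $A_i(\xi)/(b+1)$ to the set where $\langle w^i,v\rangle\le0$. So for any $b+1$ elements of $H_i$ there is one vector $w^i$ that has positive inner product with all of them. By Carathéodory's theorem, $0\notin\operatorname{co}H_i$.

Hence there is $c\ne0$ with $\langle c,v\rangle\ge0$ on $H_i$. The set $H_i$ has positive measure and $\{v\in S_i:\langle c,v\rangle=0\}$ is null. It follows that $\langle c,\Phi^i(\xi)\rangle>0$, a contradiction.

Thus $\phi_i(\xi,v)\le\frac b{b+1}A_i(\xi)$ for all unit vectors $v$, and therefore for all $v$. Integrating (7) gives

$$\nu\{(m,z):u\in K_m(x-tz)\}\le\frac b{b+1}\qquad\text{for every }u\in R^n.\tag{8}$$

*Step 4: return to $R^n$.* Suppose that $\nu$ has no center. Choose $(x_j,t_j)\to(x,t)$ with $t_j\ne0$. Since $x_j/t_j$ is not a center and $K_m$ is homogeneous, there are vectors $u_j$ for which

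$$E_j=\{(m,z):u_j\in K_m(x_j-t_jz)\}$$

has mass greater than $(b+1)/(b+2)$.

Fix a subset of $\Omega$ of mass greater than $1/2$ that involves only finitely many $m$ and bounded $z$. Every $E_j$ meets this subset, so the $u_j$ are bounded by (6). Pass to a subsequence with $u_j\to u$. A pair that lies in infinitely many $E_j$ satisfies $u\in K_m(x-tz)$. The set of such pairs has mass at least $(b+1)/(b+2)>b/(b+1)$. This contradicts (8). ∎

The tolerance in (3) ensures that a whole ball around the solution survives each search step.

**Lemma 2.2.** *Let A2 hold with $\mathcal V_m$. If $\|z-x_*\|\le\|y-x_*\|/(3\sqrt n\,\kappa_m)$, then $(m,z)\in\mathcal N(y,g(y))$.*

*Proof.* Write $g(y)=V(y-x_*)$ with $V\in\mathcal V_m$. Since $\|y-z\|\ge\frac23\|y-x_*\|$,

$$\|g(y)-V(y-z)\|_\infty\le L_m\|z-x_*\|\le\frac{\mu_m\|y-x_*\|}{3\sqrt n}\le\frac{\mu_m\|y-z\|}{2\sqrt n}.\qquad∎$$

We can now prove global convergence.

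**Theorem 2.1.** *Suppose that A2 holds with a member $\mathcal V_m$ of the list. Then every iteration of Algorithm 2.1 terminates, and*

$$\|g_{k+1}\|\le\theta\|g_k\|,\qquad\|x_k-x_*\|\le\theta^k\|g_0\|/\mu_m .$$

*For every $\varepsilon\in(0,1)$, an iterate with $\|g_k\|\le\varepsilon\|g_0\|$ is reached after at most $\lceil\ln(1/\varepsilon)/\ln(1/\theta)\rceil$ Newton steps and a total of at most*

$$1+(b+2)\left[\ln\frac1{\pi_m}+n\ln\frac{6\sqrt n\,\kappa_m^2}{\theta\varepsilon}\right]\tag{9}$$

*search steps.*

*Proof.* By Lemma 2.1 every search step can be carried out. Suppose that the first $J$ search steps all take place in iterations with $\|g_k\|>\varepsilon\|g_0\|$. Let $y$ be one of the first $J-1$ centers.

If $y$ failed test (5), then $\|g(y)\|>\theta\varepsilon\|g_0\|$. If it passed, it became an iterate before the $J$th search step. The norms $\|g_k\|$ decrease, so in that case $\|g(y)\|>\varepsilon\|g_0\|$. In both cases (2) gives $\|y-x_*\|>\theta\varepsilon\|g_0\|/L_m$.

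By Lemma 2.2, the first $J-1$ restrictions therefore retain $\{m\}\times B(x_*,r)$, where

$$r=\frac{\theta\varepsilon\|g_0\|}{3\sqrt n\,\kappa_mL_m}.$$

Both $r$ and $\|x_0-x_*\|$ are at most $\|g_0\|/\mu_m$. Hence $B(x_*,r)\subset B(x_0,2\|g_0\|/\mu_m)$. Comparing the mass of the retained set with the total mass allowed by (4), we get

$$\pi_m\left(\frac{\theta\varepsilon}{6\sqrt n\,\kappa_m^2}\right)^n\le\left(1-\frac1{b+2}\right)^{J-1}\le e^{-(J-1)/(b+2)}.$$

So $J$ is at most (9). Taking $\varepsilon<\|g_k\|/\|g_0\|$ shows that iteration $k$ terminates. The other assertions follow from (5) and (2). ∎

The local argument is the standard one of [3], [4].

**Theorem 2.2.** *Under the hypothesis of Theorem 2.1, suppose also that A1 holds, that every matrix in $\partial g(x_*)$ is nonsingular, and that $\eta_k\to0$. Then Algorithm 2.1 takes only finitely many search steps, and $x_k$ either reaches $x_*$ or converges to it Q-superlinearly. If A1 holds with degree $\rho$ and $\eta_k=O(\|g_k\|^{\rho-1})$, the Q-order is at least $\rho$.*

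*Proof.* Suppose the sequence is infinite, and put $e_k=x_k-x_*$. Theorem 2.1 gives $e_k\to0$. Since $\partial g$ is upper semicontinuous with compact values, there is $C$ with $\|V_k^{-1}\|\le C$ for large $k$. By (1), (2) and A1,

$$\|e_k+s_k\|\le C\big(\|g_k+V_ks_k\|+\|g_k-V_ke_k\|\big)\le CL_m\eta_k\|e_k\|+o(\|e_k\|).\tag{10}$$

By (2) again, $\|g(x_k+s_k)\|=o(\|g_k\|)$. So the Newton step passes test (5) for all large $k$, and (10) is the superlinear estimate. Under the last hypotheses, the middle expression in (10) is $O(\|e_k\|^\rho)$. ∎

## 3. Discussion for Assumption A2

We describe two classes of maps that satisfy A2, and then examine how far Theorem 2.1 could be improved.

**1. Generalized Jacobians in an enclosure.** Suppose that $\partial g(x)\subset\mathcal V$ for all $x$. Clarke's mean value theorem [2, Proposition 2.6.5] gives

$$g(x)-g(y)\in\operatorname{co}\partial g([x,y])\,(x-y)\subset\mathcal V(x-y).$$

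Hence $\|g(x)-g(y)\|\ge\mu\|x-y\|$. The range of $g$ is therefore closed, and it is open by invariance of domain. So $g$ has a zero, and A2 holds. The nonsingularity hypothesis of Theorem 2.2 holds as well.

This class already goes beyond halfspace cuts through the trial point. In $R^3$, with indices taken modulo 3, consider the interval matrix

$$\Big\{I+3\sum_{i}t_ie_{i+1}e_i^T:\ 0\le t_i\le1\Big\}.$$

Its members have determinant $1+27t_1t_2t_3>0$. The three members $V_i=I+3e_{i+1}e_i^T$ satisfy $\sum_iV_i^{-1}u=0$ for $u=(1,1,1)^T$. So if $g(y)=u$, then $y$ is the centroid of three possible solutions $y-V_i^{-1}u$. If all the intervals are widened slightly, $y$ is interior to the convex hull of the possible solutions.

**2. Contraction towards a point.** For a norm $|\cdot|_*$ and $\gamma\in(0,1)$, the set

$$\mathcal V=\{I-A:\ |Ad|_*\le(1-\gamma)|d|_*\text{ for all }d\}\tag{11}$$

is an enclosure. For the maximum norm it splits with $b=1$. A2 holds with this enclosure if and only if

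$$|x-x_*-g(x)|_*\le(1-\gamma)|x-x_*|_*\qquad\text{for all }x.\tag{12}$$

Necessity is clear. For sufficiency, let $d=x-x_*\neq0$ and choose $c$ of dual norm one with $c^Td=|d|_*$. Then $A=(d-g(x))c^T/|d|_*$ is admissible in (11), and $g(x)=(I-A)d$.

Enclosures of the form (11) show that the powers of $n$ in Theorem 2.1 are correct for $b=1$ and $b=n$. In the next theorem a *query* returns $g$ and all its derivatives at one point, and the first query is $x_0=0$.

**Theorem 3.1.** *There is $c_0>0$ such that, for all sufficiently large $n$, there are enclosures $\mathcal V^{(1)}$ and $\mathcal V^{(2)}$ with $\kappa\le n^{20}$, the first of which splits with $b=1$, and which have the following property. Let $0<\varepsilon\le n^{-38}$. For each of the two enclosures and every deterministic method, there is a $C^\infty$ map $g$ that satisfies A2 with that enclosure, has $g'(x_*)=I$, and forces the method to make at least*

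$$\frac{c_0\,n\ln(1/\varepsilon)}{\ln n}\quad\text{queries for }\mathcal V^{(1)},\qquad
\frac{c_0\,n^2\ln(1/\varepsilon)}{\ln^2n}\quad\text{queries for }\mathcal V^{(2)},$$

*before it queries a point with $\|g\|\le\varepsilon\|g(0)\|$.*

*Proof.* Both enclosures have the form (11). We answer each query $y$ with a vector $u$ and with zero derivatives. Repeated queries receive their earlier answers. At the end we choose $x_*$ so that every answer satisfies

$$|y-x_*-u|_*<(1-\gamma)|y-x_*|_*.\tag{13}$$

Such answers come from an admissible map. Choose smooth bump functions $0\le\psi_j\le1$ with disjoint supports, equal to one near the queries $y_j$, and put

$$g(x)=x-x_*+\sum_j\psi_j(x)\,(u_j-x+x_*).$$

For small enough supports, (13) implies (12), and $g(x)=x-x_*$ near $x_*$.

The answers are given in phases $j=0,1,\dots$. Phase $j$ has its own origin and the unit of length $\lambda^j$, and we describe its queries and answers in those coordinates. The first origin is $0$. Each phase gradually determines a point $z$, which becomes the next origin. After the last query we complete the current phase in any admissible way, and take the resulting point as $x_*$.

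In both constructions, a full phase contains at least $Q$ queries, and in the original units all answers in phase $j$ have norm at least $\lambda^{j+1}\|g(0)\|$. Also $\varepsilon\le\lambda^2$. Hence the first

$$Q\left(\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/\lambda)}\right\rceil-1\right)\ge\frac{Q\ln(1/\varepsilon)}{2\ln(1/\lambda)}\tag{14}$$

queries all miss the target.

*The enclosure $\mathcal V^{(1)}$.* This construction adapts the coordinatewise resisting oracle of [13]. Take the maximum norm, $\gamma=1/(20n)$ and $\lambda=1/(4n+1)$. Then $\kappa\le40n^2$. We shall have $\|z\|_\infty\le4n$ in every phase. Therefore

$$\|x_*-z\|_\infty\le\frac{4n\lambda}{1-\lambda}=1,\qquad\|x_*\|_\infty\le5n.$$

If $\|y\|_\infty>15n$, answer $u=y$. This satisfies (13).

For the $l$th query of the phase with $\|y\|_\infty\le15n$, choose $i$ to maximize $|y_i|$ among the coordinates of $z$ not yet fixed. Fix

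$$z_i=-4(n-l+1)\operatorname{sgn}y_i,\qquad\text{where }\operatorname{sgn}0=1.$$

Let $u$ equal $y-z$ in the fixed coordinates and zero in the others. The phase ends when all coordinates are fixed.

Put $t=|y_i|+4(n-l+1)\ge4$. Then $t-1\le\|y-x_*\|_\infty\le20n$. The entries of $y-x_*-u$ have modulus at most $1$ in the fixed coordinates and at most $t-3$ in the others. So subtracting $u$ lowers the maximum norm by at least $2$, and (13) holds.

The first answer has norm $4n$, and every answer has norm at least $4$ in the units of its phase. Thus (14) applies with $Q=n$.

*The enclosure $\mathcal V^{(2)}$.* The point $z$ will encode about $n/\ln n$ symbols, and each symbol will withstand a number of queries proportional to $n$. All inequalities below are for large $n$.

Put $r=\lfloor n/2\rfloor$. Choose unit vectors $v_1,\dots,v_r\in R^\ell$, with $\ell=O(\ln n)$, such that

$$|\langle v_h,v_{h'}\rangle|\le1/800\qquad(h\ne h').$$

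Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Write vectors as $d=(p,q)\in R^r\times R^{n-r}$. In $q$, mark $D=\lfloor(n-r)/\ell\rfloor$ disjoint groups $q^1,\dots,q^D$ of $\ell$ coordinates each.

For a unit vector $a\in R^{n-r}$, let $i$ be the first index with $\|a^i\|>1/(2n)$. If $a^i/\|a^i\|$ is within distance $1/2$ of $\mp v_h$, set $\chi(a)=\pm e_h\in R^r$. If there is no such $i$ or no such $h$, set $\chi(a)=0$. The points $\pm v_h$ are more than $1$ apart, so $\chi$ is well defined and odd. Consequently

$$|d|_*=\|d\|+\sup_{\|a\|=1}\big\{\langle a,q\rangle+n^{-7}\langle\chi(a),p\rangle\big\}\tag{15}$$

is a norm, and $\|d\|\le|d|_*\le3\|d\|$. The supremum in (15) differs from $\|q\|$ by at most $n^{-7}\|p\|$. Take $\gamma=\lambda=n^{-19}$. Then $\kappa\le18n^{19}$.

In each phase, $z$ has groups $v_{h_1},\dots,v_{h_D}$ and is zero elsewhere. So $\|z\|\le\sqrt n$ and $\|x_*-z\|\le n^{-18}$.

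The symbols $h_1,\dots,h_D$ are fixed in order. While $h_i$ is current, each query will exclude at most 800 of its $r$ possible values. After $\lfloor(r-1)/800\rfloor$ queries we give it any value not excluded. Hence

$$Q=D\lfloor(r-1)/800\rfloor,$$

which is at least a constant times $n^2/\ln n$.

If $\|y\|>n/2$, answer $u=y$. Then $|y-x_*-u|_*\le6\sqrt n$ and $|y-x_*|_*\ge n/2-2\sqrt n$, so (13) holds.

Otherwise write $y=(p,c)$ and $d=y-z=(p,q)$, so that $\|d\|\le n$. Let $h_i$ be the current symbol. We choose $u$ so that, for every admissible completion of $z$,

$$|d-u|_*\le|d|_*-\tfrac12n^{-17}.\tag{16}$$

We use the first of the following cases that applies.

*Case 1: $\|q^j\|\ge n^{-2}$ for some $j<i$.* The vector $q^j$ is already determined. Let $u$ equal $q^j$ in that group and zero elsewhere.

*Case 2: $\|c^i\|\ge1/10$.* Put $e=c^i/\|c^i\|$ and exclude all $h$ with $\langle v_h,e\rangle>1/20$. If there are $t$ such values, then bounding the squared norm of the sum of their vectors gives $(t/20)^2\le t+t^2/800$. So $t\le800$. Let $u$ equal $e/20$ in group $i$ and zero elsewhere. Since $\langle q^i,e\rangle\ge1/20$, subtracting $u$ lowers $\|q\|^2$ by at least $1/400$.

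In Cases 1 and 2, both $\|d\|^2$ and $\|q\|^2$ fall by at least $n^{-4}$. So $\|d\|$ falls by at least $\frac12n^{-5}$, while the supremum in (15) rises by at most $2n^{-6}$. This proves (16).

*Case 3: neither condition holds.* Then $0.9\le\|q\|\le n$. Let $a$ be a unit vector within distance $n^{-2}$ of $q/\|q\|$. We have

$$\|a^j\|\le3n^{-2}\quad(j<i),\qquad\big\|\,\|q\|a^i+v_{h_i}\big\|\le0.1+1/n\le0.2 .$$

Thus $\|a^i\|\ge0.8/n$, and $a^i/\|a^i\|$ is within $0.4$ of $-v_{h_i}$. It follows that $\chi(a)=e_{h_i}$.

Every other unit vector satisfies $\langle a,q\rangle\le\|q\|-0.45n^{-4}$. Hence

$$|(p',q)|_*=\|(p',q)\|+\|q\|+n^{-7}p'_{h_i}\qquad\text{whenever }\|p'\|\le n.\tag{17}$$

Choose $l$ to minimize $p_l$, exclude the single value $h_i=l$, and answer

$$u=n^{-10}\big((1,\dots,1)^T-re_l,\ 0\big).$$

Then $\langle d,u\rangle\ge0$ and $\|u\|^2\le n^{-18}$, so $\|d-u\|\le\|d\|+n^{-18}$. The last term in (17) falls by $n^{-17}$. This proves (16) in Case 3.

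Replacing $z$ by $x_*$ changes each norm in (16) by at most $3n^{-18}$. The decrease is thus still at least $\frac14n^{-17}$. Since $|y-x_*|_*\le4n$, (13) follows.

Finally, the first answer has norm at most $1$, and every answer has norm at least $n^{-10}$ in the units of its phase. So (14) applies and gives the second bound. ∎

In the range of Theorem 3.1, $\log(n\kappa/\varepsilon)=O(\log(1/\varepsilon))$. For a known enclosure and fixed $\theta$, Theorem 2.1 is therefore sharp up to a factor $O(\log n)$ when $b=1$, and $O(\log^2n)$ when $b=n$. In particular, the bound of order $n$ that holds for convex functions does not extend to A2. These lower bounds concern the full class A2. We do not claim them for gradients, or for the smaller class in item 1.

Convexity of the enclosure cannot be replaced by pointwise bounds on the Jacobians and their inverses. The next result shows that a power of the condition number is then unavoidable, even in the plane. It uses a hidden path, in the spirit of [19].

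**Theorem 3.2.** *Let $K\ge1$ be an integer, and consider any deterministic or randomized method that queries $g$ and $g'$. There is a $C^1$ diffeomorphism $g$ of $R^2$ with*

$$\det g'\equiv1,\qquad\|g'\|,\ \|(g')^{-1}\|\le(12K)^3,\qquad\|g(0,1)\|=1,$$

*such that, with probability at least $1/2$, none of the first $K$ queries has $\|g\|<1/2$.*

*Proof.* Let $\beta(s)=3s^2-2s^3$. Put $h(s)=\beta(1-|s|)$ for $|s|\le1$ and $h(s)=0$ otherwise. Let $a_j=0$ for integers $j\le1$, and let $a_2,a_3,\dots$ be independent and uniform on $[0,8K]$. Define

$$\omega(t)=a_j+(a_{j+1}-a_j)\beta(t-j)\qquad(j\le t\le j+1).$$

Set

$$g(t,y)=(t',\,s+\omega(t')),\qquad s=y-\omega(t),\quad t'=t-(4K+1)h(s).$$

This is a composition of three shears. Their Jacobians and inverse Jacobians have norms at most $13K$, $9K$ and $13K$. This gives the stated properties of $g'$, and $g(0,1)=(0,1)$.

The map is the identity where $|s|>1$. If $\|g(t,y)\|<1/2$, then $|t'|<1/2$ and $\omega(t')=0$. Hence $|s|<1/2$, $h(s)>1/2$ and $t>2K$.

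Simulate the method as follows. If its $k$th query $(t,y)$ has $t\le2k$, answer truthfully. Since $t'\le t$, this answer depends only on the $a_j$ with $j\le2k$. If $t>2k$, answer as for the identity map.

In the simulation, the $k$th query is independent of the $a_j$ with $j\ge2k$. If $t>2k$, then $\omega(t)$ is a convex combination of two of these variables, so it has conditional density at most $1/(4K)$. The event that $t>2k$ and $|s|\le1$ thus has probability at most $1/(2K)$.

With probability at least $1/2$, this event occurs for no $k\le K$. Then the simulation agrees with the true run, and no query has $\|g\|<1/2$. Averaging over the $a_j$ gives a fixed map with the required property. ∎

## 4. Applications

Take $\theta=1/2$ and $0<\varepsilon\le1/2$. Different lists give the following bounds.

**Corollary 4.1.** *With a suitable list, Algorithm 2.1 reaches $\|g_k\|\le\varepsilon\|g_0\|$ within the following numbers of evaluations.*

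(a) *If A2 holds with a known enclosure that splits into blocks of size at most $b$: $O(bn\log(n\kappa/\varepsilon))$.*

(b) *If A2 holds with an unknown interval matrix whose members all satisfy $\|V\|,\|V^{-1}\|\le M$, where $M$ is also unknown: $O(n^2\log(2nM)+n\log(1/\varepsilon))$.*

(c) *If A2 holds with an arbitrary unknown enclosure $\mathcal V$: $C(\mathcal V)+O(n^2\log(n\kappa/\varepsilon))$.*

*In (b) and (c) the list depends only on $n$. The constants in $O(\cdot)$ are absolute.*

*Proof.* (a) Use a list with one member, of weight one.

(b) For each $j\ge1$, list the interval matrices that contain only nonsingular matrices and have endpoints in $2^{-j}\mathbb Z\cap[-2^j,2^j]$. There are at most $2^{8jn^2}$ of them. Give each the weight $2^{-j-8jn^2}$.

Now take $j=\lceil\log_2(2nM)\rceil$ and round the true interval matrix outward. Each member of the result is within $n2^{-j}\le1/(2M)$ of a member of the original. So the result is on the list, with $\kappa_m\le4M^2$ and $\ln(1/\pi_m)=O(n^2\log(2nM))$. Apply (9) with $b=1$.

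(c) Enumerate the polytopes with rational vertices that contain only nonsingular matrices, and put $\pi_m=2^{-m}$. Cover $\mathcal V$ by finitely many rational cubes lying in its $\mu/2$-neighborhood. That neighborhood is convex, so it contains the convex hull of the cubes. This hull is therefore on the list, and it has $\kappa_m\le3\kappa$. Apply (9) with $b=n$. ∎

We close with four types of problems.

**1. Uniformly convex functions.** Let $g=\nabla f$ be Lipschitz, and let $f-\frac\mu2\|\cdot\|^2$ be convex for some $\mu>0$. Then item 1 of Section 3 applies. Corollary 4.1(c) and Theorem 2.2 give, for Algorithm 2.1, the conclusions of Theorems 2.3 and 2.4 of [1]. No problem constants are needed, and neither A1 nor an assumed accumulation point is needed for global convergence.

**2. Nonconvex functions and saddle points.** Let $h$ be a $C^2$ map whose Jacobians lie in an enclosure $\mathcal H$. The gradient of $f(x,p)=p^Th(x)$ satisfies A2 with

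$$\mathcal V=\left\{\begin{pmatrix}0&H_1^T\\H_2&0\end{pmatrix}:H_1,H_2\in\mathcal H\right\},$$

although $f$ need not be convex–concave. In one variable, $g(x)=x(2+\sin x)$ satisfies A2 with $\mathcal V=[1,3]$, although $|g|$ has infinitely many local minima.

**3. Complementarity problems.** Let $g(x)=\min\{x,h(x)\}$ componentwise, where $h$ is $C^1$. Suppose $h'$ takes values in a known interval matrix $\mathcal H$ whose members all have positive principal minors. Then $\partial g(x)$ lies in

$$\mathcal V=\{I-D+DH:\ H\in\mathcal H,\ D\text{ diagonal},\ 0\le D_{ii}\le1\}.$$

This set is the product over $i$ of the convex hulls of $e_i^T$ and the $i$th rows of $\mathcal H$. Each determinant in it is a convex combination of $1$ and the principal minors of $H$, so it is positive. Thus $O(n\log(n\kappa/\varepsilon))$ evaluations suffice, with no monotonicity of $h$.

**4. Contractions in an arbitrary norm.** Let $T:R^n\to R^n$ be a $(1-\gamma)$-contraction in a known norm $|\cdot|_*$. By John's theorem we can choose coordinates in which $\|d\|\le|d|_*\le\sqrt n\|d\|$. Then $g=I-T$ satisfies (12), and $\kappa\le2n/\gamma$. Hence $O(n^2\log(n/(\gamma\varepsilon)))$ evaluations suffice for every norm. This extends the type of bound proved in [15], [16] for $\ell_p$ norms.

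All these bounds count evaluations, and we report no numerical tests. We leave open whether centers can be computed efficiently for useful nonmonotone enclosures, and whether the term $C(\mathcal V)$ can be made polynomial in $n$ and $\log\kappa$ when all generalized Jacobians lie in $\mathcal V$.
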